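# Exact low-rank recovery by transformed affine matrix rank minimization at the degrees-of-freedom limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine matrix rank minimization asks for a matrix of least rank in an affine space. Cui, Peng and Li replaced the rank by the fraction penalty $\sum_i a\sigma_i/(a\sigma_i+1)$ and obtained the equivalence of the two problems under a restricted isometry condition, for $a$ in a bounded interval. We remove the isometry condition and determine how large $a$ has to be. Suppose that the number of Gaussian measurements is $1+\epsilon$ times the number of degrees of freedom of a rank-$r$ matrix, with $\epsilon$ small. We prove exact recovery once $a\sigma_r\ge\epsilon^{-3}e^{v/\epsilon}$, whatever the condition number. For growing rank, recovery fails if all the nonzero $a\sigma_i$ lie between $\epsilon^{-3}$ and $\epsilon^{4}e^{v/\epsilon}$. The sharp constant $v$ is explicit, and equals $\frac12\log2$ for square matrices of sublinear rank. A corresponding law holds for the simultaneous recovery of all rank-$r$ matrices. Finally, for every linear map and almost every low-rank matrix, all minimizers of the penalty have minimum rank when $a$ is large.

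## 1 Introduction

Given a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$, $m\le n$, and measurements $b=\mathcal A(X_0)$ of a matrix $X_0$ of rank $r$, the affine matrix rank minimization problem is
$$(\mathrm{AMRM})\qquad \min_X\ \operatorname{rank}(X)\quad s.t.\quad \mathcal A(X)=b.\tag{1}$$
It includes matrix completion and is NP-hard. The matrix $X_0$ has $D_r=r(m+n-r)$ degrees of freedom, and $\mathrm{FR}=d/D_r$ is called the freedom ratio. For square matrices, Eldar, Needell and Plan [7] showed that (AMRM) recovers a fixed $X_0$ from $D_r+1$ Gaussian measurements, and all rank-$r$ matrices from $D_{2r}$ of them.

The usual substitute for the rank is the nuclear norm [2]. In terms of restricted isometry constants, it succeeds when $\delta_{tr}<\sqrt{(t-1)/t}$ for some $t\ge4/3$. This bound is sharp [3], and it remains the threshold for the rank-restricted matrix LASSO [4]. For Gaussian maps, square matrices and $r=o(n)$, the nuclear norm has its phase transition at $\mathrm{FR}=3$ [5, 6].

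Cui, Peng and Li [1] studied the non-convex substitute
$$P_a(X)=\sum_{i=1}^m\rho_a(\sigma_i(X)),\qquad \rho_a(t)=\frac{at}{at+1},\quad a>0,\tag{2}$$
and the transformed problem
$$(\mathrm{TrAMRM})\qquad \min_X\ P_a(X)\quad s.t.\quad\mathcal A(X)=b.\tag{3}$$
Their main theorem, a matrix analogue of a result in [8], states that (TrAMRM) returns $X_0$ for $a$ in a bounded interval $(1,a^*)$ if
$$\frac K{2r}(1-\delta_{2r+K})>1+\delta_K\quad\text{for some }K>2r.\tag{4}$$
More is known from null space conditions. If the nuclear norm recovers all matrices of rank at most $r$, then so does $P_a$ for every $a$ [9, 10]. Hence the bound of [3] applies to (TrAMRM). Convergence of the minimizers as $a\to\infty$ is studied in [9]. For the Schatten-$p$ penalty, $\delta_{2r}<1$ suffices if $p$ is small enough [11]. These results do not determine how many measurements a given $a$ requires, or how close a dimension-free $a$ can come to $\mathrm{FR}=1$.

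We answer this question for large $a$. Let the nonzero singular values of $X_0$ be of order $\sigma$, and let the dimensions and the rank tend to infinity. Then (TrAMRM) with Gaussian measurements passes from failure to success at
$$\mathrm{FR}=1+\frac{v+o(1)}{\log(a\sigma)}\qquad(a\sigma\to\infty),\tag{5}$$
where $v$ is given in (9) below. The success half needs only a lower bound on $a\sigma_r(X_0)$, and it also covers bounded rank. We prove the same law for uniform recovery, with $D_{2r}$ in place of $D_r$. Both rest on a deterministic criterion which contains the theorem of [1]. We also prove the equivalence for an arbitrary linear map, almost every $X_0$ and large $a$. For vectors this holds without exceptions [12], but for matrices exceptions do occur.

The constant $v$ is the growth rate of the volume of the real determinantal variety; see [16] for earlier computations of such volumes. Our proofs use the fact that this variety is a minimal submanifold [13, 14], and a monotonicity of Gaussian area familiar from mean curvature flow [15]. Kac–Rice and second moment methods were applied to random polynomial systems in [17], and smoothed counts of approximate solutions appear in [18]. Combining a weak second moment bound with concentration goes back to Frieze [19].

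Section 2 fixes the notation and estimates the smallest restricted singular value of a Gaussian map from both sides. Section 3 contains the equivalence theorems, the main one being Theorem 4. Section 4 concludes.

## 2 Preliminaries

### 2.1 Some notions

Let $\mathcal M_k$ and $\overline{\mathcal M}_k$ be the sets of $m\times n$ matrices of rank exactly $k$ and at most $k$. Put
$$\mu_k(X_0)=\inf_{Y\in\overline{\mathcal M}_k,\ Y\neq X_0}\frac{\|\mathcal A(Y-X_0)\|_2}{\|Y-X_0\|_F},\qquad M_k=\sup_{Y\in\overline{\mathcal M}_k,\ \|Y\|_F=1}\|\mathcal A(Y)\|_2 .$$
The operator norm is written $\|\cdot\|$ and the nuclear norm $\|\cdot\|_*$.

For $1\le k<m$, the set $\mathcal M_k$ is a manifold of dimension $D=D_k$, with Riemannian volume $dY$. Let $Q_1,Q_2$ be the projections onto the column and row spaces of $Y$. The projection onto the normal space $N_Y$ is $\Pi_Y^\perp Z=(I-Q_1)Z(I-Q_2)$. We write $\Pi_Y$ for the projection onto the tangent space $T_Y$, and $S_\nu$ for the shape operator in the direction $\nu\in N_Y$. The space $T_Y$ contains $Y$ and consists of matrices of rank at most $2k$.

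Let $\Gamma_k(x)=\prod_{i=0}^{k-1}\Gamma(x-i/2)$, and let $U$ be a uniformly random $m\times k$ matrix with orthonormal columns. Parametrizing $Y$ by its column space gives
$$\int_{\mathcal M_k}f\,dY=\pi^{k(m-k)/2}\frac{\Gamma_k(k/2)}{\Gamma_k(m/2)}\ \mathbb E_U\int_{\mathbb R^{k\times n}}f(UB)\det(BB^\top)^{(m-k)/2}dB.\tag{6}$$
The prefactor is the volume of the Grassmannian, and the determinant is the Jacobian of $E\mapsto EB$ on $\mathbb R^{(m-k)\times k}$. Define
$$\Theta(Z)=(2\pi)^{-D/2}\int_{\mathcal M_k}e^{-\|Y-Z\|_F^2/2}dY,\qquad V_k=\Theta(0)=\frac{\Gamma_k(\frac k2)\Gamma_k(\frac{m+n-k}2)}{\Gamma_k(\frac m2)\Gamma_k(\frac n2)}.\tag{7}$$
The value of $V_k$ follows from (6) and the moments of a Wishart determinant.

A map $\mathcal A$ is *Gaussian* if its matrix has independent $N(0,1)$ entries. For such maps we work in the regime
$$n\to\infty,\qquad \frac mn\to\beta\in(0,1],\qquad \frac kn\to\kappa\in[0,\beta),\qquad \frac d{D_k}\to1+\epsilon,\tag{8}$$
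where $k\ge1$ may stay bounded. With $\ell(x)=x\log x$, set
$$v(\beta,\kappa)=\frac{\int_0^1\big[\ell(\kappa-\kappa t)+\ell(1+\beta-\kappa-\kappa t)-\ell(\beta-\kappa t)-\ell(1-\kappa t)\big]dt}{2(1+\beta-\kappa)}.\tag{9}$$
Strict convexity of $\ell$ gives $v>0$. Like $\ell$, the function $v$ is $\frac12$-Hölder in $\kappa$. Also $v(1,0)=\frac12\log2$. Stirling's formula in (7), in which the linear terms cancel, gives $\log V_k=(v+o(1))D$.

The positive constants $c,C$ may change from line to line. They depend only on $\beta$ and on an upper bound $\bar\kappa<\beta$ for $\kappa$. The number $\epsilon>0$ is fixed and is small in terms of these two quantities. Terms $o(\cdot)$ refer to $n\to\infty$ and may depend on $\epsilon$. "With high probability" (w.h.p.) means with probability tending to 1. Note that $kn\le D\le2kn$ and $d\le(1-c)mn$.

### 2.2 Some useful results

We use three standard facts.

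**(F1)** An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/2}$. On $SO(q)$ with Haar measure and the Frobenius metric, or on a product of two such groups of orders at least $q$, the bound is $e^{CL^2/q}$. See [20].

**(F2)** Let $\mathcal S$ be a subset of the unit sphere, with Gaussian width $w(\mathcal S)=\mathbb E\sup_{W\in \mathcal S}\langle G,W\rangle$. A Gaussian map $\mathcal B$ with $q$ rows satisfies $\mathbb E\inf_{\mathcal S}\|\mathcal B(W)\|_2\ge\sqrt{q-1}-w(\mathcal S)$ and $\mathbb E\sup_{\mathcal S}\|\mathcal B(W)\|_2\le\sqrt q+w(\mathcal S)$. See [21].

**(F3)** An $(m-k-1)\times k$ corner of a Haar orthogonal $m\times m$ matrix is uniformly distributed on the operator norm unit ball, with density $\pi^{-k(m-k-1)/2}\Gamma_k(\frac m2)/\Gamma_k(\frac{k+1}2)$. See [22, Ch. 7].

The unit matrices of rank at most $3k$ have width at most $2\sqrt{3kn}$. So in the regime (8), (F1) and (F2) give w.h.p.
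$$M_{3k}\le5\sqrt d,\qquad \|\mathcal A^*(y)\|_F\ge c\sqrt{mn}\,\|y\|_2\quad(y\in\mathbb R^d).\tag{10}$$

**Lemma 1.** *The spectrum of each $S_\nu$ is symmetric about $0$. For every matrix $Z$ and every $u>0$,*
$$\frac d{d\lambda}\Theta(\lambda Z)=-\lambda(2\pi)^{-D/2}\int_{\mathcal M_k}\|\Pi_Y^\perp Z\|_F^2\,e^{-\|Y-\lambda Z\|_F^2/2}dY,\tag{11}$$
$$\operatorname{vol}\{Y\in\mathcal M_k:\|Y-Z\|_F\le u\}\le V_k\,(2\pi e/D)^{D/2}u^D.\tag{12}$$

**Proof.** The isometry $J(X)=(2Q_1-I)X$ preserves $\mathcal M_k$, fixes $Y$ and equals $-I$ on $N_Y$. Hence $JS_\nu J=-S_\nu$, which is the first claim.

In particular the mean curvature vanishes. So the tangential divergence of a field with compact support in $\mathcal M_k$ has integral zero. This extends to $F(Y)=Ze^{-\|Y-\lambda Z\|_F^2/2}$. Indeed, $F$ decays rapidly, and cutting it off on $\{\sigma_k(Y)\le t\}$ produces an error $O(t^{-1}\int_{\sigma_k\le t}\|F\|_F\,dY)$. This tends to $0$ with $t$, because the weight in (6) contains the factor $\sigma_k(B)^{m-k}$. Since $Y\in T_Y$, we get
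$$\int_{\mathcal M_k}\big(\langle Y,Z\rangle-\lambda\|\Pi_YZ\|_F^2\big)e^{-\|Y-\lambda Z\|_F^2/2}dY=0.$$
Differentiating (7) now gives (11). Thus $\Theta(Z)\le V_k$, which implies (12) for $u=\sqrt D$. The general case follows by scaling. $\square$

**Theorem 1.** *Let $\mathcal A$ be Gaussian, assume (8), and put $v=v(\beta,\kappa)$. For any deterministic $X_0\in\overline{\mathcal M}_k$, w.h.p.*
$$\mu_k(X_0)\ge c\,\epsilon\, e^{-v/\epsilon}\sqrt d .$$

**Proof.** Fix $0<\delta\le\epsilon$. Put $p=d-D$ and $\mathcal E=\{M_{3k}\le5\sqrt d\}$, and write $H=Y-X_0$ throughout.

*Step 1: reduction to few scales.* Assume $\mathcal E$. Let $Y\in\overline{\mathcal M}_k$ satisfy $\|\mathcal A(H)\|_2\le\delta\sqrt d\,u$, where $u=\|H\|_F>0$. We claim that some $Y'\in\overline{\mathcal M}_k$, with $H'=Y'-X_0$, satisfies
$$\|\mathcal A(H')\|_2\le2\delta\sqrt d\,\|H'\|_F,$$
with $\|H'\|_F$ in one of $O(k\log(k/\delta))$ deterministic dyadic intervals.

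For $X_0=0$ this follows by scaling. Otherwise let $s_1\ge\dots\ge s_r>0$ be the nonzero singular values of $X_0$, and put $s_0=\infty$, $s_{r+1}=0$, $\vartheta=\delta/100$. If $u$ lies in
$$\mathcal H=\bigcup_{j=1}^r[\vartheta s_j,\sqrt r s_j/\vartheta],$$
take $Y'=Y$. If not, then $\sqrt rs_{j+1}/\vartheta<u<\vartheta s_j$ for some $0\le j\le r$. Choose $\lambda$ so that $\lambda u$ is a finite nonzero endpoint of this interval. Then $\lambda u\in\mathcal H$.

In singular bases write $X_0=\operatorname{diag}(\Sigma,\Sigma')$, with $\Sigma$ of size $j$. Let $H'$ agree with $\lambda H$ outside the $(2,2)$ block, and set
$$H'_{22}=\lambda H_{22}+(\lambda-1)\Sigma'-\lambda H_{21}(\Sigma+H_{11})^{-1}H_{12}+\lambda^2H_{21}(\Sigma+\lambda H_{11})^{-1}H_{12}.$$
The last two terms are absent if $j=0$. The Schur complement of $X_0+H'$ is $\lambda$ times that of $Y$, so these matrices have equal rank. Both inverses have norm at most $2/s_j$, and $\|\Sigma'\|_F\le\vartheta\min(1,\lambda)u$. Hence $\|H'-\lambda H\|_F\le5\vartheta\lambda u$. This difference has rank at most $3k$, so $\|\mathcal A(H')\|_2\le(\delta+25\vartheta)\sqrt d\,\lambda u$. The claim follows.

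After rescaling $X_0$, it suffices to bound $\mathbb P(\mathcal E\cap\mathcal F)$ uniformly in $X_0$, where
$$\mathcal F=\{\exists\,Y\in\overline{\mathcal M}_k:\ 1\le\|H\|_F\le2,\ \|\mathcal A(H)\|_2\le4\delta\sqrt d\}.$$

*Step 2: counting local minima.* Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals $0$ on $[1,2]$ and $1$ outside $(\frac12,3)$. Put $\psi(Y)=20\delta^2d\,\chi(\|H\|_F)$, so that $\|\nabla^2\psi\|\le C\delta^2d$. On $\mathcal F$, and for $\|\zeta\|_F\le1$, minimize
$$\tfrac12\|\mathcal A(H)\|_2^2+\psi(Y)-\langle\zeta,H\rangle\quad\text{over }Y\in\overline{\mathcal M}_k,\ \tfrac12\le\|H\|_F\le3.$$
The minimum is at most $8\delta^2d+2$, whereas the values on the two bounding spheres are at least $20\delta^2d-3$. For large $n$, a minimizer therefore lies strictly between the spheres and has $\|\mathcal A(H)\|_2\le5\delta\sqrt d$.

If the minimizer has rank below $k$, all rank-one perturbations are allowed. Then $\zeta=\mathcal A^*\mathcal A(H)+\nabla\psi(Y)$, and such $\zeta$ form a null set. If it has rank $k$, the optimality conditions give a $\nu\in N_Y$ with
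$$\zeta=\mathcal A^*\mathcal A(H)+\nabla\psi(Y)+\nu,\qquad \mathcal L:=\Pi_Y(\mathcal A^*\mathcal A+\nabla^2\psi)\Pi_Y-S_\nu\succeq0\ \text{ on }T_Y.$$
By the Weingarten formula, the map $(Y,\nu)\mapsto\zeta$ on the normal bundle has Jacobian $|\det\mathcal L|$. On $\mathcal E$, the condition $\mathcal L\succeq0$ gives $S_\nu\preceq CdI$. By Lemma 1, $\|S_\nu\|$ and $\|\mathcal L\|$ are then at most $Cd$.

Let $\varphi$ be the density of $N(0,n^{-4}I_{mn})$. It gives the unit ball mass at least $\frac12$. The area formula and Tonelli's theorem yield
$$\mathbb P(\mathcal E\cap\mathcal F)\le2\int_{\|H\|_F\ge1/2}\mathbb E\int_{N_Y}\varphi\big(\mathcal A^*\mathcal A(H)+\nabla\psi+\nu\big)\,\mathbf 1_{\mathcal G}\det\mathcal L\ d\nu\,dY,\tag{13}$$
where $\mathcal G=\{0\preceq\mathcal L\preceq CdI,\ \|S_\nu\|\le Cd,\ \|\mathcal A(H)\|_2\le5\delta\sqrt d\}$.

*Step 3: the determinant.* Fix $Y$ and put $h=\|H\|_F$. Condition on $y=\mathcal A(H)\sim N(0,h^2I_d)$, and rotate $\mathbb R^d$ so that $y$ points along the first axis. The first row of $\mathcal A$ is then $\|y\|_2H/h^2+\xi$. The matrix $\xi$ and the other $d-1$ rows are independent standard Gaussians in $H^\perp$. The argument of $\varphi$ in (13) does not involve these other rows.

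Fix also $\xi$, and a $\nu$ with $\|S_\nu\|\le Cd$. Choose a subspace of $T_Y\cap H^\perp\cap\xi^\perp$ of dimension $q=D-2$. The compression of $\mathcal L$ to it is $\Xi+R$, where $\Xi$ is a $q\times q$ Wishart matrix with $d-1$ degrees of freedom and $R$ is fixed. We have $\|R\|\le Cd$. Since $\operatorname{tr}S_\nu=0$, we also have $\operatorname{tr}R\le\theta q$ for large $n$, where $\theta=C\delta^2d$. On $\mathcal G$, Fischer's inequality and the concavity of $\log\det$ give
$$\det\mathcal L\le(Cd)^2\det(\Xi+\theta I)\,\exp\operatorname{tr}\big[(\Xi+\theta I)^{-1}(R-\theta I)\big].$$
Replacing $\Xi$ by $O\Xi O^\top$, with $O$ Haar distributed on $SO(q)$, does not change its law. As a function of $O$, the trace has nonpositive mean and Lipschitz constant at most $C\delta^{-2}\sqrt q$. By (F1), its exponential has mean at most $e^{C\delta^{-4}}=e^{o(D)}$.

Expanding in principal minors and using $\delta\le\epsilon$, we find
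$$\mathbb E\det(\Xi+\theta I)=\sum_{j=0}^q\binom qj\theta^j\frac{(d-1)!}{(p+1+j)!}\le\frac{d!}{p!}e^{D\theta/p}\le\frac{d!}{p!}C^p.$$
So the conditional mean of $\mathbf 1_{\mathcal G}\det\mathcal L$ is at most $e^{o(D)}C^pd!/p!$. It vanishes unless $\|y\|_2\le5\delta\sqrt d$.

*Step 4: the remaining integrals.* Integrating $\varphi$ over $\nu$ and averaging over $\xi$ gives a value of the density of $\Pi_Y(\zeta-\|y\|_2\xi)$, where $\zeta\sim\varphi$ is independent of $\xi$. The covariance of this vector has $D-1$ eigenvalues at least $\|y\|_2^2$, and the last one is at least $n^{-4}$. The density is therefore at most $n^2(2\pi)^{-D/2}\|y\|_2^{1-D}$. Polar coordinates give
$$\mathbb E\big[\|y\|_2^{1-D};\ \|y\|_2\le5\delta\sqrt d\,\big]\le e^{o(D)}h^{-d}(e/d)^{d/2}(5\delta\sqrt d)^p.$$
Writing $h^{-d}=d\int_h^\infty u^{-d-1}du$ and using (12), we get
$$\int_{h\ge1/2}h^{-d}\,dY\le\frac dp\,2^pV_k(2\pi e/D)^{D/2}.$$
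Insert these bounds in (13). By Stirling's formula and $(d/D)^{D/2}\le e^{p/2}$,
$$\mathbb P(\mathcal E\cap\mathcal F)\le e^{o(D)}V_k\,\frac{d!}{p!}\Big(\frac ed\Big)^{d/2}\Big(\frac eD\Big)^{D/2}(C\delta\sqrt d)^p\le e^{o(D)}V_k\Big(\frac{C\delta}\epsilon\Big)^p.$$
For $\delta=c\epsilon e^{-v/\epsilon}$ with $c$ small, this is at most $e^{-\epsilon D+o(D)}$. A union bound over the scales of Step 1 proves the theorem. $\square$

The exponent in Theorem 1 is attained, even by well-conditioned matrices. Let $\gamma$ be the probability measure on $\mathcal M_k$ proportional to $e^{-\|Y\|_F^2/2}dY$. Under $\gamma$, the variable $\|Y\|_F^2$ is $\chi^2_D$ and is independent of $W=Y/\|Y\|_F$. Call the law of $W$ $\omega$. For a deterministic unit matrix $Z_0$, put
$$\Omega=\Big\{W\in\mathcal M_k:\ \|W\|_F=1,\ \ \frac c{\sqrt k}\le\sigma_k(W)\le\sigma_1(W)\le\frac C{\sqrt k},\ \ |\langle W,Z_0\rangle|\le n^{-1/2}\Big\}.$$
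By (6), the nonzero singular values of $Y$ are distributed as those of a Gaussian $k\times(m+n-k)$ matrix. Also $\mathbb E\langle W,Z_0\rangle^2=1/(mn)$ by orthogonal invariance. Hence $\omega(\Omega)\to1$ for suitable $c,C$.

**Theorem 2.** *Let $\mathcal A$ be Gaussian, assume (8), and put $v=v(\beta,\kappa)$. Then w.h.p.*
$$\min_{W\in\Omega}\|\mathcal A(W)\|_2\le C\epsilon^{-1/2}e^{-v/\epsilon}\sqrt d.$$

The proof needs a quantitative form of (11).

**Lemma 2.** *For $Z\in\Omega$ let $g(\lambda)=\log V_k-\log\Theta(\lambda Z)$. For large $n$, uniformly in $Z$ and for $L$ in bounded sets,*

1. *$g(L\sqrt D)\ge c\min(L^2,1)D$ if $L\ge0$;*
2. *$g(L\sqrt D)\ge(v-C/L-o(1))D$ if $L\ge1$.*

**Proof.** By definition,
$$\mathbb E_\gamma e^{\lambda\langle Y,Z\rangle}=e^{\lambda^2/2-g(\lambda)}.\tag{14}$$
Let $\gamma_\lambda$ be the probability measure proportional to $e^{\lambda\langle Y,Z\rangle}\gamma$, and let $f(Y)=\|\Pi^\perp_YZ\|_F$. By (11), $g'(\lambda)=\lambda\,\mathbb E_{\gamma_\lambda}f^2$. So $g$ is nonnegative and nondecreasing on $[0,\infty)$.

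(1) Under $\gamma$, the projections $Q_1,Q_2$ are independent and uniform. Thus $\mathbb E_\gamma f^2=(1-k/m)(1-k/n)\ge c$. As a function on $SO(m)\times SO(n)$, $f$ has Lipschitz constant at most $2\|Z\|\le C/\sqrt k$. By (F1), $\gamma(f\le c_1)\le e^{-c_2D}$ for some constants $c_1,c_2>0$.

By (14) and Jensen's inequality, $d\gamma_\lambda/d\gamma$ has $L^2(\gamma)$ norm at most $e^{\lambda^2}$. For $\lambda^2\le c_2D/4$, the Cauchy–Schwarz inequality gives $\gamma_\lambda(f\le c_1)\le e^{-c_2D/4}\le\frac12$. Hence $g'(\lambda)\ge c_1^2\lambda/2$ in this range, and (1) follows by monotonicity.

(2) Let $Z'=L\sqrt D\,Z$ and $\Delta=\prod_{i\le k}\sigma_i(Z')$. With $G$ a Gaussian $k\times n$ matrix, (6) gives
$$\Theta(Z')=2^{-k(m-k)/2}\frac{\Gamma_k(k/2)}{\Gamma_k(m/2)}\,\mathbb E_U\Big[e^{-\|(I-UU^\top)Z'\|_F^2/2}\ \mathbb E_G\prod_{i\le k}\sigma_i(U^\top Z'+G)^{m-k}\Big].$$
Since $\sigma_i(U^\top Z')\le\sigma_i(Z')$, Mirsky's inequality yields
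$$\prod_{i\le k}\sigma_i(U^\top Z'+G)\le\Delta\exp\big(\sqrt k\,\|G\|_F/\sigma_k(Z')\big).$$
As $\sigma_k(Z')\ge cL\sqrt n$, (F1) bounds the inner expectation by $\Delta^{m-k}e^{CD/L}$.

Next, $\|(I-UU^\top)Z'\|_F$ has the law of $\|B\operatorname{diag}(\sigma_i(Z'))\|_F$, where $B$ is an $(m-k)\times k$ corner of a Haar matrix. Discarding one row of $B$ and using (F3), we obtain
$$\mathbb E_Ue^{-\|(I-UU^\top)Z'\|_F^2/2}\le2^{k(m-k-1)/2}\frac{\Gamma_k(m/2)}{\Gamma_k((k+1)/2)}\Delta^{-(m-k-1)}.$$
Finally, $\Gamma_k(\frac k2)/\Gamma_k(\frac{k+1}2)=\Gamma(\frac12)/\Gamma(\frac{k+1}2)\le2$. Hence $\Theta(Z')\le2\Delta e^{CD/L}$. Since $\log\Delta\le k\log(L\sqrt D)=o(D)$, this proves (2). $\square$

**Proof of Theorem 2.** Fix $Z\in\Omega$. For $0\le x<1$ put $u=(1-x^2)^{-1/2}$ and $L=xu$, so that $u^2=1+L^2$. The $\chi^2$ density gives, uniformly for bounded $u$,
$$\gamma(\|Y\|_F\ge u\sqrt D)\ge u^De^{-L^2D/2-o(D)}.$$
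Take $\lambda=L\sqrt D$ in (14), and restrict the expectation to $\{\|Y\|_F\ge u\sqrt D,\ \langle W,Z\rangle\ge x\}$. On this event $\lambda\langle Y,Z\rangle\ge L^2D$. By independence and symmetry,
$$\omega(|\langle W,Z\rangle|\ge x)\le u^{-D}e^{-g(L\sqrt D)+o(D)}.$$

Let $u_1=e^{v/\epsilon-C}$, with $C$ from Lemma 2(2). For $u\le u_1$ we have $g(L\sqrt D)\ge\epsilon D\log u-o(D)$. This follows from Lemma 2(1) if $L\le1/\epsilon$, since $\epsilon$ is small, and from Lemma 2(2) otherwise. With $x_1=(1-u_1^{-2})^{1/2}$, we conclude that
$$\omega(|\langle W,Z\rangle|\ge x)\le e^{o(D)}(1-x^2)^{d/2}\qquad(0\le x\le x_1).\tag{15}$$

Put $t=1/x_1-1$, which is of order $u_1^{-2}$, and define
$$\mathcal Z=\int_\Omega e^{-\|\mathcal A(W)\|_2^2/(2t)}d\omega(W).$$
Gaussian integration gives $\mathbb E\mathcal Z=\omega(\Omega)(1+1/t)^{-d/2}$ and
$$\mathbb E\mathcal Z^2=(1+1/t)^{-d}\iint_{\Omega\times\Omega}\big(1-x_1^2\langle W,Z\rangle^2\big)^{-d/2}d\omega(W)\,d\omega(Z).$$
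The integrand lies in $[1,u_1^d]$. By (15), it exceeds a level $s$ on a set of measure at most $e^{o(D)}/s$. So the double integral is $e^{o(D)}$.

By the Paley–Zygmund inequality, $\mathcal Z\ge\frac12\mathbb E\mathcal Z$ with probability at least $e^{-o(D)}$. On that event,
$$\min_\Omega\|\mathcal A(W)\|_2^2\le td\log(1+1/t)+2t\log2.$$
The function $\min_\Omega\|\mathcal A(W)\|_2$ is 1-Lipschitz in $\mathcal A$. By (F1), its mean, and w.h.p. its value, are at most $\sqrt{td\log(1+1/t)}+o(\sqrt d)$. This is the stated bound. $\square$

## 3 The equivalence between the problems (TrAMRM) and (AMRM)

### 3.1 A deterministic condition

**Theorem 3.** *Let $\operatorname{rank}(X_0)=r\ge1$ and $a>0$. Suppose that, for some integer $K\ge1$,*
$$\big(1+a\sigma_r(X_0)\big)\,\mu_{r+K-1}(X_0)>\sqrt{r/K}\,M_K.\tag{16}$$
*Then $X_0$ is the unique optimal solution of both (AMRM) and (TrAMRM).*

**Proof.** The claim for (AMRM) holds because $\mu_r(X_0)>0$. Let $X$ be feasible with $P_a(X)\le P_a(X_0)$. Write $t_i=\sigma_i(X)$ and $s_i=\sigma_i(X_0)$, with $t_i=0$ for $i>m$. Let $Y$ be the sum of the first $r+K-1$ terms of the singular value decomposition of $X$. By Mirsky's inequality,
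$$\frac{\sum_{i>r}t_i}{1+at_r}\le\frac1a\sum_{i>r}\rho_a(t_i)\le\sum_{i\le r}\frac{s_i-t_i}{(1+as_i)(1+at_i)}\le\frac{\sqrt r\,\|Y-X_0\|_F}{(1+as_r)(1+at_r)}.\tag{17}$$
As in [2], split $X-Y$ into consecutive blocks of $K$ singular values. The $j$th block has Frobenius norm at most
$$\sqrt K\,t_{r+jK}\le K^{-1/2}(t_{r+(j-1)K+1}+\dots+t_{r+jK}).$$
Since $\mathcal A(X_0-Y)=\mathcal A(X-Y)$, it follows that
$$\mu_{r+K-1}(X_0)\,\|Y-X_0\|_F\le\frac{M_K}{\sqrt K}\sum_{i>r}t_i\le\frac{\sqrt{r/K}\,M_K}{1+as_r}\|Y-X_0\|_F.$$
Thus $Y=X_0$ by (16), and then $X=Y$ by (17). $\square$

**Remark 1.** We have $\mu_{r+K-1}(X_0)^2\ge1-\delta_{2r+K}$ and $M_K^2\le1+\delta_K$. So (4) implies (16) for every $a>0$, and Theorem 3 contains the main theorem of [1].

### 3.2 The sharp range of the parameter for Gaussian maps

**Theorem 4.** *Let $m/n\to\beta\in(0,1]$ and $r/n\to\kappa\in[0,\beta)$, and put $v=v(\beta,\kappa)$. There is $\epsilon_0=\epsilon_0(\beta,\kappa)>0$ with the following property. Let $0<\epsilon<\epsilon_0$, let $\mathcal A$ be Gaussian with $d/D_r\to1+\epsilon$, and let $X_0$ be deterministic of rank $r\ge1$.*

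1. *W.h.p., $X_0$ is the unique optimal solution of (AMRM), and of (TrAMRM) for every $a$ with*
$$a\sigma_r(X_0)\ge\epsilon^{-3}e^{v/\epsilon}.$$
2. *If $r\to\infty$, then w.h.p. $X_0$ is not optimal for (TrAMRM) for any $a$ with*
$$\epsilon^{-3}\le a\sigma_r(X_0)\le a\sigma_1(X_0)\le\epsilon^4e^{v/\epsilon}.$$

**Proof.** We apply Theorems 1 and 2 after changing the rank and the number of rows by factors $1+O(\epsilon^2)$. Passing to subsequences, (8) then holds with parameters $\epsilon'=\epsilon+O(\epsilon^2)$ and $v'=v+O(\epsilon)$. Hence $v'/\epsilon'=v/\epsilon+O(1)$, and only the constants in those theorems change.

(1) Take $K=\lfloor\epsilon^2r\rfloor+1$ and $k=r+K-1$. By Theorem 1, the left side of (16) is w.h.p. at least $c\epsilon^{-2}\sqrt d$. By (10), the right side is at most $5\epsilon^{-1}\sqrt d$. So Theorem 3 applies.

(2) It suffices to find a matrix $Y$ with
$$\operatorname{rank}(Y)\le(1-\epsilon^2)r,\qquad a\|\mathcal A(Y)-b\|_2\le C\epsilon^{5/2}\sqrt{dr}.\tag{18}$$
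Indeed, let $E$ be the solution of $\mathcal A(E)=b-\mathcal A(Y)$ with least Frobenius norm. By (10) and $d\le Crn$, we have $a\|E\|_*\le a\sqrt m\|E\|_F\le C\epsilon^{5/2}r$. The matrix $Y+E$ is feasible, and Weyl's inequality gives
$$P_a(Y+E)\le\operatorname{rank}(Y)+a\|E\|_*\le(1-\epsilon^2+C\epsilon^{5/2})r<(1-\epsilon^3)r\le P_a(X_0).\tag{19}$$

To construct $Y$, put $k=r-\lceil\epsilon^2r\rceil$, $Z_0=X_0/\|X_0\|_F$ and $\delta=C\epsilon^{-1/2}e^{-v/\epsilon}$. Let $\tilde{\mathcal A}$ agree with $\mathcal A$ on $Z_0^\perp$ and take a fresh standard Gaussian value at $Z_0$. Then $\tilde{\mathcal A}$ is Gaussian and independent of $b$. W.h.p.,
$$\|b\|_2\le2\sqrt{dr}\,\sigma_1(X_0),\qquad \|(\mathcal A-\tilde{\mathcal A})(W)\|_2\le2\sqrt{d/n}\le\delta\sqrt d\quad(W\in\Omega).$$
Condition on $b$ and rotate $\mathbb R^d$ so that $b=\|b\|_2e_1$. Let $G$ be the first row of $\tilde{\mathcal A}$ and $\mathcal B$ the remaining rows. Put
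$$\mathcal S=\{W\in\Omega:\|\mathcal B(W)\|_2\le\delta\sqrt d\}.$$

We show that $\mathcal S$ has large width. Append to $\mathcal B$ an independent Gaussian map $\mathcal B'$ with $\lceil\epsilon^2d\rceil$ rows. By Theorem 2, w.h.p. some $W\in\mathcal S$ satisfies $\|\mathcal B'(W)\|_2\le\delta\sqrt d$. Hence, w.h.p. over $\mathcal B$, this event has conditional probability at least $\frac12$. For such $\mathcal B$, (F1) and (F2) force
$$w(\mathcal S)\ge(\epsilon-\delta)\sqrt d-O(1)\ge\tfrac34\epsilon\sqrt d.$$
Since $G$ is independent of $\mathcal B$, (F1) shows that w.h.p. some $W\in\mathcal S$ has $\langle G,W\rangle\ge\frac12\epsilon\sqrt d$. The matrix $Y=\|b\|_2W/\langle G,W\rangle$ has rank $k$ and satisfies
$$\|\mathcal A(Y)-b\|_2\le\frac{\|b\|_2}{\langle G,W\rangle}\cdot2\delta\sqrt d\le\frac{8\delta}{\epsilon}\sqrt{dr}\,\sigma_1(X_0).$$
This gives (18) whenever $a\sigma_1(X_0)\le\epsilon^4e^{v/\epsilon}$. $\square$

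Condition (4) covers all rank-$r$ matrices at once. The next theorem is the sharp statement of this uniform kind.

**Theorem 5.** *Let $m/n\to\beta\in(0,1]$ and $2r/n\to\kappa\in[0,\beta)$, and put $v=v(\beta,\kappa)$. Let $\mathcal A$ be Gaussian with $d/D_{2r}\to1+\epsilon$, where $0<\epsilon<\epsilon_0(\beta,\kappa)$. W.h.p., the following hold for all $a>0$.*

1. *Every rank-$r$ matrix $X_0$ with $a\sigma_r(X_0)\ge\epsilon^{-3}e^{v/\epsilon}$ is the unique optimal solution of (AMRM) and (TrAMRM) for $b=\mathcal A(X_0)$.*
2. *If $r\to\infty$, some rank-$r$ matrix $X_0$ with $a\sigma_r(X_0)=\epsilon^4e^{v/\epsilon}$ is not optimal for (TrAMRM) with $b=\mathcal A(X_0)$.*

**Proof.** (1) Every rank-$r$ matrix satisfies $\mu_{r+K-1}(X_0)\ge\mu_{2r+K-1}(0)$. Apply Theorem 1 to the zero matrix and argue as in Theorem 4(1).

(2) Take $W$ from Theorem 2 with $k=2r-\lceil\epsilon^2r\rceil$. Choose $\lambda$ with $a\lambda\sigma_r(W)=\epsilon^4e^{v/\epsilon}$. Since $W\in\Omega$, we have $a\lambda\le C\sqrt r\,\epsilon^4e^{v/\epsilon}$. Let $X_0$ be a best rank-$r$ approximation of $\lambda W$. Then $Y=X_0-\lambda W$ satisfies (18). Also $a\sigma_r(X_0)\ge\epsilon^{-3}$ for small $\epsilon$, so (19) applies. $\square$

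**Corollary 1.** *Let $m,n,r,v$ be as in Theorem 4, with $r\to\infty$, and let $\mathcal A$ be Gaussian. Fix $0<\eta<1$ and $\Lambda\ge1$, and then fix a sufficiently large $s$. Suppose that $s\le a\sigma_r(X_0)\le a\sigma_1(X_0)\le\Lambda s$. Then (TrAMRM) recovers $X_0$ w.h.p. if*
$$\liminf\mathrm{FR}\ge1+\frac{(1+\eta)v}{\log s},$$
*and fails w.h.p. if*
$$\limsup\mathrm{FR}\le1+\frac{(1-\eta)v}{\log s}.$$

**Proof.** Adding measurements shrinks the feasible set, so it preserves both optimality and unique optimality of $X_0$. It is therefore enough to apply Theorem 4 with $\epsilon=(1\pm\eta)v/\log s$. For these values $e^{v/\epsilon}=s^{1/(1\pm\eta)}$, and the respective hypotheses hold for large $s$. $\square$

For square matrices with $r\to\infty$ and $r=o(n)$, the transition is thus at $\mathrm{FR}=1+(1+o(1))/(2\log_2s)$, compared with $\mathrm{FR}=3$ for the nuclear norm.

### 3.3 Arbitrary linear maps

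If no explicit bound on $a$ is required, the map may be arbitrary. In particular, it may be any sampling pattern in matrix completion.

**Theorem 6.** *Let $\mathcal A$ be any linear map and let $1\le r\le m$. For Lebesgue almost every $(U,V)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$, the following holds for $X_0=UV^\top$ and all sufficiently large $a$. Every feasible matrix of non-minimal rank has a strictly larger value of $P_a$ than some solution of (AMRM).*

*Consequently, every optimal solution of (TrAMRM) solves (AMRM). If $X_0$ is the unique solution of (AMRM), it is the unique solution of (TrAMRM).*

**Proof.** We use standard properties of semialgebraic sets and functions [23]: $C^1$ stratification, $C^1$ smoothness off a set of smaller dimension, and $\dim(\overline N\setminus N)<\dim N$. Constants in this proof may depend on $\mathcal A$ and $b$.

The case $\mathcal A=0$ is trivial. Otherwise let $\mathcal Y_k=\mathcal A(\overline{\mathcal M}_k)$ and $q=\dim\mathcal Y_r\ge1$. The polynomial map $(U,V)\mapsto b$ has generic rank $q$. We may therefore discard finitely many semialgebraic sets of values $b$ of dimension below $q$. So if $k\le r$ is the minimum rank for $b$, we may assume that $b$ lies in one of finitely many relatively open cells of $\mathcal Y_k$, each semialgebraically $C^1$-diffeomorphic to $(0,1)^q$.

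In the coordinates of such a cell, consider the semialgebraic function
$$\phi(y,t)=\inf\{P_{1/t}(Y):Y\in\overline{\mathcal M}_k,\ \mathcal A(Y)=y\}\in[0,k],\qquad 0<t<1.$$
Let $B$ be the set of points near which $\phi$ is $C^1$ and at which $\|\nabla_y\phi\|_2>t^{-1/2}$. Let $N\subset(0,1)^{q+1}$ consist of the boundary points of $B$ and the points near which $\phi$ is not $C^1$. Then $\dim N\le q$. Hence $\overline N\cap\{t=0\}$ has dimension below $q$, and we discard it too.

For a remaining $b$, there are a closed ball $O$ of radius $u$ about $b$ and a $t_0>0$ such that $O\times(0,t_0)$ misses $N$. This connected set is either contained in $B$ or disjoint from it. For each $t<t_0$, the function $\phi(y,t)+(k+1)\|y-b\|_2^2/u^2$ has an interior minimum on $O$, where $\|\nabla_y\phi\|_2\le2(k+1)/u$. Letting $t\to0$ excludes the first alternative. Returning to the original coordinates, we obtain
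$$|\phi(y,1/a)-\phi(b,1/a)|\le C\sqrt a\,\|y-b\|_2\tag{20}$$
for all large $a$ and all $y\in\mathcal Y_k$ in a fixed neighbourhood of $b$.

Now let $X$ be feasible with $\tau=\sigma_{k+1}(X)>0$. We must show that $P_a(X)>\phi(b,1/a)$. This is clear if $P_a(X)>k$. Otherwise $(k+1)\rho_a(\tau)\le k$, that is, $a\tau\le k$. Let $Y$ be a best rank-$k$ approximation of $X$. Then $\|\mathcal A(Y)-b\|_2\le C\tau\le Ck/a$. For large $a$, independently of $X$, (20) gives
$$P_a(X)\ge P_a(Y)+\rho_a(\tau)\ge\phi(b,1/a)+\Big(\frac a{k+1}-C\sqrt a\Big)\tau>\phi(b,1/a).\qquad\square$$

**Remark 2.** The exceptional set cannot be removed. Suppose the feasible set is the line
$$X_t=\begin{pmatrix}1-t&t\\ t&0\end{pmatrix},\qquad t\in\mathbb R.$$
Since $\det X_t=-t^2$, the matrix $X_0$ is the unique solution of (AMRM). The singular values of $X_t$ are $1-t+O(t^2)$ and $O(t^2)$. So for every $a>0$ we have $P_a(X_t)<P_a(X_0)$ when $t>0$ is small.

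## 4 Conclusions

The equivalence of (TrAMRM) and (AMRM) does not require a restricted isometry condition. For any linear map and almost every low-rank matrix, minimizers of $P_a$ have minimum rank once $a$ is large. For Gaussian maps, exact recovery holds at every freedom ratio $1+\epsilon$ under a dimension-free bound on $a\sigma_r(X_0)$. For growing rank, the best such bound is $e^{v/\epsilon}$ up to a power of $\epsilon$, both for a fixed matrix and for uniform recovery.

These results concern global minimizers, and we make no claim that the DC algorithm of [1] finds them. The exact power of $\epsilon$, and the sharp bound for bounded rank, are not determined here.
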